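# The sample complexity of regression based on smooth, weakly dependent vine copulas

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Simplified vine copulas are used in copula-based regression because their rates of convergence do not depend on the number $d$ of covariates. We determine how many observations they need as $d$ grows. The response is bounded and belongs to no conditioning set of the vine. The pair-copula densities lie between $1/2$ and $3/2$ and in a Hölder ball of order $s>1$. Their squared uniform distances from independence sum to at most a fixed $\kappa>0$, which may be arbitrarily small. For every such vine structure, the minimax sample size for a small fixed squared error has logarithm of order
$$d^{\gamma(s)},\qquad \gamma(s)=\max\{2-s,\ 1/(2s)\}.$$
Thus a curse of dimensionality occurs arbitrarily close to independence, and its exponent changes form at $s=1+1/\sqrt2$. The lower bound holds even if the copula is known and only one margin is unknown. If the covariates are exactly independent, an estimator based on Bernstein copulas needs only polynomially many observations.

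**Key words:** Regression estimation; simplified vine copula; Bernstein copula; curse of dimensionality; minimax risk; Fisher information.

## 1 Introduction

A regression function is determined by the copula of the observations and their marginal distributions. (Noh, El Ghouch, and Bouezmarni 2013) estimate it from a parametric copula and empirical margins. Their rate does not depend on the number $d$ of covariates, but (Dette, Van Hecke, and Volgushev 2014) show that a wrong copula family can produce a large bias. (Bouezmarni, Funke, and Camirand Lemyre 2014) remove this bias by using the Bernstein copula of (Sancetta and Satchell 2004), and their rate deteriorates with $d$. They also observe that the estimator simplifies when the covariates are mutually independent. The question behind these papers is whether copula-based regression can be flexible and free of the curse of dimensionality at the same time.

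The usual answer is the simplified vine, which builds the copula from bivariate pieces. Vines are used for regression by (Kraus and Czado 2017), (Nagler and Vatter 2018) and (Chang and Joe 2019), and are combined with Bernstein copulas by (Scheffer and Weiß 2017). The main theoretical support is (Nagler and Czado 2016): for fixed $d$, a nonparametric vine density can be estimated at a bivariate rate. That theorem does not control the constant as a function of $d$. For growing $d$, (Gauss and Nagler 2025) give sufficient conditions for the consistency of stepwise parametric estimation. Their experiments indicate that these conditions hold when the pair copulas approach independence fast enough. (Holmsen et al. 2026) observe numerically that nonparametric errors accumulate along the trees. The approximation error of simplified vines is a separate issue, studied by (Mroz, Fuchs, and Trutschnig 2021).

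Here the vine model is correct, and the dependence of the *whole* vector is bounded by a constant $\kappa$ that does not grow with $d$. In particular, the mutual information between any variable and all the others is at most $\kappa$, which excludes collinearity. We consider a bounded response outside all conditioning sets, and pair-copula densities between $1/2$ and $3/2$ with bounded Hölder norm of order $s>1$. We prove that the sample size needed for a small fixed error is
$$\exp\{\Theta(d^{\gamma(s)})\},\qquad \gamma(s)=\max\{2-s,\ 1/(2s)\}.$$
The exponent is the same for all such vines and all $\kappa>0$. For $s=2$ it equals $1/4$. The same exponent governs estimation of the copula density in Hellinger distance. In contrast, exact independence of the covariates makes the sample size polynomial.

Some of the ideas come from other fields. One of our two constructions imitates the growth of perturbations in random neural networks, see (Sompolinsky, Crisanti, and Sommers 1988) and (Poole et al. 2016). Negative moments of the distance between two trajectories are a classical tool for stochastic flows, see (Baxendale and Stroock 1988). Our contribution is to realize such growth inside an arbitrary vine at bounded total dependence, and to prove that no faster growth is possible.

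Section 2 introduces the model and the Bernstein estimator. The results are stated in Section 3, and Section 4 illustrates the two exponents. Section 5 concludes. All proofs are in the Appendix.

## 2 Regression based on simplified vine copula densities

Let $\boldsymbol X=(X_1,\dots,X_d)^\top$ be the covariates and $X_{d+1}=Y\in[0,1]$ the response, with continuous distribution functions $F_1,\dots,F_{d+1}$. We observe $n$ independent copies of $(\boldsymbol X,Y)$ and estimate
$$m(\boldsymbol x)=\mathbb E(Y\mid \boldsymbol X=\boldsymbol x)=\int_0^1\{1-F(y\mid\boldsymbol x)\}\,dy. \tag{1}$$

A regular vine has one edge for each pair $\{i,j\}$. This edge has a conditioning set $D_{ij}$ and belongs to tree number $|D_{ij}|+1\in\{1,\dots,d\}$. Put $N_{ij}=D_{ij}\cup\{i,j\}$. We use two standard consequences of the definition in (Bedford and Cooke 2002).

- **(V1)** The elements of $N_{ij}\setminus\{i\}$ can be listed as $l_1,\dots,l_r=j$ so that $D_{il_t}=\{l_1,\dots,l_{t-1}\}$ for all $t$. We call this list a *chain* of $i$.
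- **(V2)** If $l\ne l'$ belong to $N_{ij}$, then $N_{ll'}\subseteq N_{ij}$.

A simplified vine attaches a bivariate copula density $c_{ij}$ to each edge. With $D=D_{ij}$, the pair $U=F(X_i\mid X_D)$, $V=F(X_j\mid X_D)$ has density $c_{ij}$ and is independent of $X_D$. The copula density of $(\boldsymbol X,Y)$ is the product of all the factors $c_{ij}(U,V)$, and
$$F(X_i\mid X_D,X_j)=h(U,V),\qquad h(u,v)=\int_0^uc_{ij}(t,v)\,dt. \tag{2}$$

We suppose that $Y$ belongs to no conditioning set, as is customary in vine regression. By (V1), the covariates can then be numbered so that
$$N_{j-1,j}=\{1,\dots,j\},\qquad j=2,\dots,d+1. \tag{3}$$
This is the natural order of (Morales-Nápoles 2011).

Let $l_1,\dots,l_d$ be the full chain of $Y$, and let $h_1,\dots,h_d$ be the corresponding functions (2). If the covariates are mutually independent, then $F(y\mid\boldsymbol x)=u_d$, where
$$u_0=F_{d+1}(y),\qquad u_t=h_t\big(u_{t-1},F_{l_t}(x_{l_t})\big). \tag{4}$$

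For this case we define a Bernstein estimator. Let $B_{l,k}(u)=\binom kl u^l(1-u)^{k-l}$. For a doubly stochastic $k\times k$ matrix $M$, put
$$h_M(u,v)=k\sum_{l,l'=0}^{k-1}M_{ll'}\,B_{l',k-1}(v)\int_0^uB_{l,k-1}(t)\,dt\ \in[0,1].$$
Fix an entrywise $k^{-2}$-net of these matrices with at most $(k^2+1)^{k^2}$ elements. In (4), replace the margins by the empirical distribution functions of the first $\lfloor n/2\rfloor$ observations, and replace each $h_t$ by some $h_{M_t}$ from the net. Through (1), every choice of $M_1,\dots,M_d$ gives a regression function. The estimator $\hat m_{k,n}$ is the one with the smallest sum of squared residuals on the remaining observations.

## 3 Main results

Let $\|g\|_{C^s}$ be the sum of the uniform norms of the derivatives of $g$ of order less than $s$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest of these derivatives. Fix $s>1$, $L>0$ and $\kappa>0$.

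**Assumption A:**

**(A.1)** The margins are continuous and $Y\in[0,1]$. The copula is a simplified vine on a known regular vine $\mathcal V$, in which $Y$ belongs to no conditioning set.

**(A.2)** For every edge, $\|c_{ij}-1\|_{C^s}\le L$ and $\|c_{ij}-1\|_\infty\le1/2$.

**(A.3)** $\sum_{i<j}\|c_{ij}-1\|_\infty^2\le\kappa$.

The total mutual information $\mathcal I$ is the Kullback–Leibler divergence of the joint law from the product of its margins. It equals $\sum_{i<j}\iint c_{ij}\log c_{ij}$. Under (A.2),
$$\tfrac13\sum_{i<j}\|c_{ij}-1\|_2^2\le\mathcal I\le\sum_{i<j}\|c_{ij}-1\|_2^2, \tag{5}$$
so (A.3) implies $\mathcal I\le\kappa$. Define
$$R_n(\mathcal V)=\inf_{\hat m}\sup_P\ \mathbb E\int(\hat m-m)^2\,dP_{\boldsymbol X},$$
where the supremum is over all laws satisfying Assumption A. Constants depend at most on $(s,L,\kappa)$. They never depend on $n$, $d$ or $\mathcal V$.

The first result concerns independent covariates.

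**Proposition 3.1.** *Suppose that (A.1) and (A.2) hold and that the covariates are mutually independent. Let $n\ge2$, $\beta=\min(s,2)$ and $k=\lceil(n/\log n)^{2/(4+\beta)}\rceil$. Then*
$$\mathbb E\int(\hat m_{k,n}-m)^2\,dP_{\boldsymbol X}\le C\,d\,\Big(\frac{\log n}{n}\Big)^{\beta/(4+\beta)}.$$
■

The next theorem shows that no bound of this form, polynomial in $d$, survives an arbitrarily small fixed amount of dependence. Write $\gamma=\gamma(s)=\max\{2-s,1/(2s)\}$.

**Theorem 3.2.** *There are $\epsilon_0>0$ and $d_0$ such that, for all $d\ge d_0$ and all vines $\mathcal V$ as in (A.1),*
$$R_n(\mathcal V)\ge\epsilon_0\qquad\text{whenever}\quad n\le\exp(\epsilon_0d^{\gamma}).$$
*This bound holds already on a submodel of either of the following kinds:*

*(i) the copula is known, and all margins are uniform except that of one covariate, whose density $f$ satisfies $\|f-1\|_{C^s}\le L$;*

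*(ii) all margins are uniform, and all pair copulas except one are known.* ■

The exponent cannot be increased.

**Theorem 3.3.** *For all $d\geq 1$, $n\ge2$ and all vines $\mathcal V$ as in (A.1),*
$$R_n(\mathcal V)\le\exp(Cd^{\gamma})\,n^{-1/5}.$$
*Consequently, for $0<\epsilon<\epsilon_0$ and $d\ge d_0$, the smallest $n$ with $R_n(\mathcal V)\le\epsilon$ satisfies*
$$\epsilon_0d^{\gamma}\le\log n\le C\{d^{\gamma}+\log(1/\epsilon)\}.$$
■

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ denote the squared Hellinger distance.

**Corollary 3.4.** *Under Assumption A with uniform margins, the minimax risk for estimating the copula density under the loss $H^2$ is at most $\exp(Cd^\gamma)n^{-s/(s+1)}$. It is at least $\epsilon_0/4$ if $d\ge d_0$ and $n\le\exp(\epsilon_0d^\gamma)$.* ■

**Remark 1.** *Part (i) of Theorem 3.2 shows that a correctly specified copula does not, by itself, protect the semiparametric method from the curse of dimensionality. The copulas in the proof oscillate and depend on $d$. The theorem makes no claim about a particular family, such as the Gaussian one.* ■

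**Remark 2.** *Suppose that (A.3) is replaced by the weaker condition $\mathcal I\le\kappa$. Theorem 3.2 remains true, and the proof of Theorem 3.3 gives the exponent $\gamma((s+1)/2)<1$ in place of $\gamma(s)$. The sample size is therefore still superpolynomial and subexponential. We have not determined its exact exponent for this larger class.* ■

## 4 Illustration

We explain informally where the two exponents come from. The proofs do not rely on this section.

The pair copula $1+a\cos(\omega v)(1-2u)$, with $\omega$ a multiple of $\pi$, contributes $a^2$ to (A.3). It satisfies (A.2) for $\omega$ up to order $a^{-1/s}$. Through (2), it multiplies an error in $v$ by about $a\omega$, which is small. A single edge therefore damps errors, but many edges together can amplify them in two ways.

*Relays.* One variable passes its error to $w$ others at frequency $\omega$. A further variable collects the $w$ errors through monotone pair copulas, so that they add with a common sign. The gain is $wa^2\omega$. With $a^2\asymp1/d$, the error doubles when $w\asymp d^{1-1/(2s)}$. There is room for about $d^{1/(2s)}$ doublings.

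*Wide layers.* Successive groups of $w$ variables are joined by about $w^2$ edges with random signs. The gain is $\sqrt w\,a\omega$. Now $a^2\asymp1/(dw)$, and the error doubles when $w\asymp d^{s-1}$. There is room for about $d^{2-s}$ doublings.

Wide layers are the stronger mechanism exactly when $s<1+1/\sqrt2$. After $T$ doublings, the regression function depends on details of size $2^{-T}$ in the first margin. Learning these details takes a number of observations exponential in $T$.

## 5 Conclusion

Under Assumption A, the sample size needed for vine copula regression is a stretched exponential in the number of covariates. Its exponent depends only on the smoothness of the pair copulas. Independent covariates give a polynomial sample size, whereas nearly independent covariates do not. Our estimators search over large finite sets, and we have not optimized their powers of $n$. Efficient algorithms and the exact exponent in Remark 2 remain open.

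## Appendix

## 6 Auxiliary lemmas and proofs

Throughout, $\Phi(u)=u(1-u)$, and the constant $C$ may change from line to line.

**Proof of Proposition 3.1.** Fix $t$, and let $M_{ll'}$ be $k$ times the mass that the $t$-th pair copula gives to the cell $(l,l')$ of the regular $k\times k$ grid. Since $k\int_0^uB_{l,k-1}=\mathbb P\{\mathrm{Bin}(k,u)>l\}$, we have $h_M(u,v)=\mathbb E\,h_t(\xi,\zeta)$. Here $k\xi\sim\mathrm{Bin}(k,u)$, and $k\zeta$ is the sum of a $\mathrm{Bin}(k-1,v)$ variable and a uniform variable on $[0,1]$, all independent.

We have $\mathbb E\xi=u$ and $|\mathbb E\zeta-v|\le1/k$, and both variances are $O(1/k)$. Taylor's formula gives $\|h_M-h_t\|_\infty\le Ck^{-\beta/2}$. Passing to a nearest matrix $M_t$ of the net adds at most $1/k$.

Condition on the first half of the sample. Let $\hat u_t$ follow (4) with these matrices and the empirical margins $\hat F_j$, at a new point $\boldsymbol X$. The variable $V=F_{l_t}(X_{l_t})$ is uniform and independent of $(u_{t-1},\hat u_{t-1})$. Since $h_t$ increases in $u$ and $\int_0^1h_t(u,v)dv=u$,
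$$\mathbb E|h_t(\hat u_{t-1},V)-h_t(u_{t-1},V)|=\mathbb E|\hat u_{t-1}-u_{t-1}|.$$
Therefore
$$\mathbb E|\hat u_t-u_t|\le\mathbb E|\hat u_{t-1}-u_{t-1}|+Ck^{-\beta/2}+L\|\hat F_{l_t}-F_{l_t}\|_\infty .$$
Sum over $t$ and use (1) and $\mathbb E\|\hat F_j-F_j\|_\infty\le Cn^{-1/2}$. This candidate has mean absolute error, and hence mean squared error, at most $Cd(k^{-\beta/2}+n^{-1/2})$.

Least squares selection among $K$ functions with values in $[0,1]$ has risk at most twice the smallest squared error plus $C(1+\log K)/n$; see Theorem 7.1 of (Györfi et al. 2002). Here $\log K\le dk^2\log(k^2+1)$, and the result follows. ■

### 6.1 Layers inside a regular vine

Write $i\prec j$ if $i<j$ and $\{1,\dots,i\}\subseteq N_{ij}$.

**Lemma 1.** *Let $w_0,\dots,w_{r-1}$ be positive integers with $2\sum w_t\le d-1$. There are sets $A_0,\dots,A_{r-1}$ of these sizes, and $A_r=\{d+1\}$, with $\min A_0\ge2$ and $\max A_t<\min A_{t+1}$, such that each $i\in A_t$ satisfies $i\prec j$ for at least half of the $j\in A_{t+1}$.*

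*Proof.* Let $j>i+1$. By (3) and (V1), $j$ has a chain that lists $\{1,\dots,j-1\}$. Let $l$ be whichever of $i$ and $i+1$ comes later in it. Then $N_{lj}$ contains both, so by (V2) it contains $N_{i,i+1}=\{1,\dots,i+1\}$. Hence $i\prec j$ or $i+1\prec j$.

Given $A_{t+1}$, split the $2w_t$ indices immediately before it into consecutive pairs. From each pair take an index that is in relation $\prec$ with at least half of $A_{t+1}$. These indices form $A_t$. ■

We call the sets $A_t$ *layers*. If $i\in A_t$, $j\in A_{t+1}$ and $i\prec j$, we call $i$ a *parent* of $j$ and $j$ a *child* of $i$. On such an edge we put
$$c_{ij}(v,u)=1+a_{ij}\psi_i(v)(1-2u),\qquad \psi_i=\Psi_i',\quad\Psi_i(0)=\Psi_i(1)=0,$$
where $v$ is the argument belonging to $i$. Apart from one modification made in Section 6.2, all other pair-copula densities equal $1$ and all margins are uniform. Define
$$b_j=F(x_j\mid x_1,\dots,x_{j-1}),\qquad u_{ij}=F(x_j\mid x_{D_{ij}}),\qquad v_{ij}=F(x_i\mid x_{D_{ij}}).$$

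The parents of $j$ occur in increasing order in its chain, by the definition of $\prec$. Thus (2) shows that $b_j$ is obtained from $u=x_j$ by the steps
$$u\mapsto u+a_{ij}\Phi(u)\psi_i(v_{ij}), \tag{6}$$
taken over the parents $i$ in increasing order. The value just before step $i$ is $u_{ij}$.

If $i\prec j$, the chain of $i$ in $N_{ij}$ starts with the elements of $\{1,\dots,i-1\}$, by (3). Also $N_{ij}\subseteq\{1,\dots,j\}$, by (V2). Hence $v_{ij}$ is obtained from $v=b_i$ by the steps
$$v\mapsto v+a_{il}(1-2u_{il})\Psi_i(v), \tag{7}$$
taken over some children $l<j$ of $i$, in an order fixed by the vine. In particular, $v_{ij}$ involves only the variables and edges within $\{1,\dots,j-1\}$.

Where $\Psi_i(v)=\omega^{-1}\sin\omega v$, step (7) sends the phase $\vartheta=\omega v$ to $\vartheta+\xi\sin\vartheta$, with $\xi=a_{il}(1-2u_{il})$. For $|\xi|<1$ this map preserves each interval between consecutive multiples of $\pi$. It sends $z=\cos\vartheta$ to
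$$\Gamma(z,\xi)=z\cos\big(\xi\sqrt{1-z^2}\big)-\sqrt{1-z^2}\,\sin\big(\xi\sqrt{1-z^2}\big).$$
The function $\Gamma$ is entire, and its expansion in $\xi$ starts with $z-\xi(1-z^2)$. For arguments in $[-1,1]$ it follows that
$$\Gamma(z,\xi)-\Gamma(z',\xi')=(z-z')\{1+\xi(z+z')+O(\xi^2)\}+O(|\xi-\xi'|). \tag{8}$$

### 6.2 Reduction to two distributions

The first layer is a single index $i_0$. Let $\varphi=\exp(-1/\Phi)$ on $(0,1)$ and $\varphi=0$ elsewhere. For $\theta\in\{-1,1\}^N$ put
$$g_\theta(x)=\alpha N^{-s}\sum_{l=1}^N\theta_l\,\varphi'(Nx-l+1),$$
where the constant $\alpha>0$ is so small that $\|g_\theta\|_{C^s}$ and $\|g_\theta(v)(1-2u)\|_{C^s}$ are at most $\min(L,1/2)$.

- In case (i) of Theorem 3.2, $X_{i_0}$ has density $1+g_\theta$. Then $b_{i_0}=x_{i_0}+\int_0^{x_{i_0}}g_\theta$.
- In case (ii), $c_{i_0-1,i_0}(v,u)=1+g_\theta(v)(1-2u)$. Then $b_{i_0}=x_{i_0}+g_\theta(x_{i_0-1})\Phi(x_{i_0})$.

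Let $P$ and $P'$ correspond to $\theta\equiv1$ and $\theta\equiv-1$, and let $p,p'$ be their covariate densities. Until the end of Section 6.5, a prime on $b,u,v,z$ or $m$ denotes the quantity computed under $P'$ at the same point.

The argument of $g_\theta$ falls in each of $N$ bins with probability $1/N$. On bin $l$ the joint density is that of $P$ or of $P'$, according to $\theta_l$. If $n\le N/2$, a given bin contains no observation with probability at least $1/2$. On that event the likelihood does not involve its sign. Averaging over uniform $\theta$ and summing over the bins shows that every estimator has maximal risk at least
$$\frac18\int(m-m')^2\min(p,p'). \tag{9}$$

We choose the known pair copulas at random, using independent symmetric signs $\sigma_{ij}$ and frequencies $\omega_i$. Let $\mathbb Q$ be the probability under which these are independent of a uniform point $x\in[0,1]^{d+1}$. In Sections 6.3–6.5, probabilities and expectations refer to $\mathbb Q$ unless stated otherwise. Let $\mathcal F_j$ be generated by $x_1,\dots,x_j$, the signs $\sigma_{il}$ with $l\le j$, and the frequencies $\omega_i$ with $i<j$. Put $\Delta_j=|b_j-b_j'|$, which is $\mathcal F_j$-measurable.

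### 6.3 Amplification by a relay

Let $\{r\},A,\{r^+\}$ be consecutive layers with $|A|=w$. Fix a smooth function $\chi$ with $0\le\chi\le1$, $\chi(0)=0$, $\chi=1$ on $[1,\infty)$ and $|\chi'|\le2$. Let $\Omega\ge6$, and let $\omega=\omega_r$ be uniform on $[\Omega,2\Omega]$. On the edges between these layers take $a_{ij}=a$, with
$$\Psi_r(v)=\omega^{-1}\sin(\omega v)\,\chi(\omega(1-v)),\qquad\psi_i(v)=2v-1\quad(i\in A).$$
Then $|\psi_r|\le3$ and $\|\psi_r\|_{C^s}\le C\Omega^s$. Call $r$ *safe* if $b_r$ and $b_r'$ lie in $[1/\Omega,1-5/\Omega]$.

**Lemma 2.** *Let $a$ be smaller than a suitable absolute constant, and let $\eta=wa^2\le1$. If $r$ is safe and $\Delta_r>0$, then*
$$\mathbb E\big(\Delta_{r^+}^{-1/4}\mid\mathcal F_r\big)\le C_1\eta^{-1/4}\{1+(\Omega\Delta_r)^{-1/4}\},$$
*where $C_1\ge1$ is absolute. Moreover, the sign of $b_{r^+}-b'_{r^+}$ does not depend on $x_{r^+}\in(0,1)$.*

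*Proof.* We condition on $\mathcal F_r$. Put $z=\cos\omega b_r$, so that
$$|z-z'|=2\,|\sin(\omega(b_r+b_r')/2)|\,|\sin(\omega\Delta_r/2)|.$$
For $y>0$, direct integration gives $\mathbb E|\sin\omega y|^{-1/2}\le C\{1+(\Omega y)^{-1/2}\}$. By the Cauchy–Schwarz inequality and safety,
$$\mathbb E|z-z'|^{-1/4}\le C\{1+(\Omega\Delta_r)^{-1/4}\}. \tag{10}$$

Now condition also on $\omega$. By safety, all steps (7) for $r$ take place where the cutoff equals $1$. For a child $i$ of $r$, put $z_i=\cos\omega v_{ri}$. Each step uses $\xi=a(1-2x_l)$ under both $P$ and $P'$, and $x_l$ is independent of the values entering that step. By (8), the step multiplies the difference of the cosines by a positive factor. The $(-1/2)$-th power of this factor has conditional mean at most $1+Ca^2$. Hence all the $z_i-z_i'$ have the sign of $z-z'$, and
$$\mathbb E|z_i-z_i'|^{-1/2}\le C|z-z'|^{-1/2}.$$

By (6), $b_i-b_i'=a\Phi(x_i)(z_i-z_i')$ for the children of $r$, and $b_i=b_i'$ for the other $i\in A$. Put $\Lambda=a\sum_{i\in A}|b_i-b_i'|\le1$. There are at least $w/2$ children, and $x_i$ is independent of $(z_i,z_i')$. Convexity of $y^{-1/2}$ gives
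$$\mathbb E\Lambda^{-1/2}\le C(\eta|z-z'|)^{-1/2}. \tag{11}$$

Each $i\in A$ has the single child $r^+$, so $v_{ir^+}=b_i$. The steps (6) for $r^+$ are therefore $u_+=u+\xi\Phi(u)$ with $\xi=a(2b_i-1)$. We have
$$\Phi(u_+)=R\,\Phi(u),\qquad R=1+\xi(1-2u)-\xi^2\Phi(u)\in[\tfrac12,\tfrac32].$$
In the coordinate $\ell=\log\{u/(1-u)\}$,
$$\frac{\partial\ell_+}{\partial\ell}=\frac{1+\xi(1-2u)}R\ge1,\qquad\frac{\partial\ell_+}{\partial b_i}=\frac{2a}R\ge a.$$
The differences $b_i-b_i'$ have a common sign. Thus the final values of $\ell$ under $P$ and $P'$ differ by at least $\Lambda$, with that sign. This proves the last assertion. Since $du/d\ell=\Phi(u)$ and $|d\log\Phi/d\ell|\le1$, it also gives
$$\Delta_{r^+}\ge e^{-1}\Phi(b_{r^+})\Lambda.$$

Finally, $\xi=a(2x_i-1)+O(a^2)$, and $x_i$ is independent of $x_{r^+}$ and of the earlier steps. Hence $R^{-1/2}$ has conditional mean at most $1+Ca^2$, and $\mathbb E\,\Phi(b_{r^+})^{-1/2}\le C$. The Cauchy–Schwarz inequality and (11) yield $\mathbb E\Delta_{r^+}^{-1/4}\le C(\eta|z-z'|)^{-1/4}$. We conclude by (10). ■

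### 6.4 Amplification by a wide layer

Let $A,A^+$ be consecutive layers of sizes at most $w$. Between them take $a_{ij}=\sigma_{ij}a$ and $\psi_i(v)=\cos\pi kv$, where $k$ is a positive integer. Put
$$\zeta_i=\cos\pi kb_i-\cos\pi kb_i',\qquad\|\zeta\|_A^2=\sum_{i\in A}\zeta_i^2,\qquad\tau=ka\|\zeta\|_A.$$

**Lemma 3.** *There is an absolute constant $\epsilon_1\in(0,1)$ with the following property. Let $G\ge1$ and $ka\sqrt w\le2G$, and let $wa$ be smaller than a suitable constant depending on $G$. Conditionally on $\mathcal F_{\max A}$:*

1. *if $A^+=\{j\}$, then $|\zeta_j|\ge\epsilon_1\min(1,\tau)$ with probability at least $1/8$;*
2. *if $|A^+|=w$, then $\|\zeta\|_{A^+}\ge\frac{\epsilon_1}7\sqrt w\min(1,\tau)$ with probability at least $1-e^{-w/384}$.*

*Proof.* We may assume $\tau>0$. Sums over $i$ run over the parents of $j\in A^+$. Put $\zeta_{ij}=\cos\pi kv_{ij}-\cos\pi kv_{ij}'$. Let $E$ be the largest value of $|u-u'|$ that occurs in the recursions (6) for $A^+$. Applying (8) at most $w$ times gives
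$$|\zeta_{ij}-\zeta_i|\le Cwa(|\zeta_i|+E).$$
By (6),
$$E\le Ca\max_j\sum_i|\zeta_{ij}|\le Ca\sqrt w\,\|\zeta\|_A+C(wa)^2E,$$
so $E\le Ca\sqrt w\,\|\zeta\|_A$. Summing the steps (6), and using $|u_{ij}-x_j|\le wa$, we obtain
$$b_j-b_j'=a\Phi(x_j)Z_j+a\sum_i\sigma_{ij}e_{ij},\qquad Z_j=\sum_i\sigma_{ij}\zeta_i, \tag{12}$$
with $|e_{ij}|\le|\zeta_{ij}-\zeta_i|+wa|\zeta_i|+E$. Therefore $\sum_ie_{ij}^2\le C(wa)^2\|\zeta\|_A^2$.

The coefficient $e_{ij}$ is determined by $\mathcal F_{j-1}$, $x_j$ and the signs $\sigma_{i'j}$ with $i'<i$. The terms $\sigma_{ij}e_{ij}$ are thus orthogonal. Since $\tau\le4G$,
$$\mathbb E\Big\{\Big(ka\sum_i\sigma_{ij}e_{ij}\Big)^2\,\Big|\,\mathcal F_{j-1}\Big\}\le C(Gwa)^2\min(1,\tau)^2. \tag{13}$$

Call $j$ *rich* if $\sum_i\zeta_i^2\ge\|\zeta\|_A^2/4$. Each $i\in A$ is a parent of at least half of $A^+$, so at least a third of $A^+$ is rich. Fix a rich $j$ and condition on $\mathcal F_{j-1}$. The Paley–Zygmund inequality gives $|Z_j|\ge\|\zeta\|_A/4$ with probability at least $3/16$. For a small absolute $\epsilon>0$, each of the following three events has probability at most $1/48$.

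(a) *$|Z_j|\ge\|\zeta\|_A/4$ and $|\sin(\frac\pi2ka\Phi(x_j)Z_j)|<2\epsilon\min(1,\tau)$.* Indeed, $\Phi(x_j)$ is independent of $Z_j$ and has a fixed integrable density. For every $\lambda>0$, the set of $y\in[0,1]$ with $|\sin\lambda y|\le\epsilon\min(1,\lambda)$ has measure at most $C\epsilon$.

(b) *$|\sin(\frac\pi2k(b_j+b_j'))|<\epsilon$.* Given the signs, $b_j$ and $b_j'$ have derivative at least $(1-a)^w\ge1/2$ in $x_j$. Their average therefore has density at most $2$.

(c) *$\frac\pi2ka|\sum_i\sigma_{ij}e_{ij}|>\epsilon\min(1,\tau)$.* Here we use (13) and the smallness of $wa$.

By (12) and the formula for a difference of cosines, $|\zeta_j|\ge2\epsilon^2\min(1,\tau)$ with conditional probability at least $1/8$. This proves the first assertion, with $\epsilon_1=2\epsilon^2$. If $|A^+|=w$, the Azuma–Hoeffding inequality shows that at least $w/48$ rich indices succeed, except with probability at most $e^{-w/384}$. This proves the second. ■

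### 6.5 Proof of Theorem 3.2

Let $\kappa_1=\min(\kappa/10,10^{-6})$, and take $d$ large throughout.

*The relay part.* Put $a=\sqrt{\kappa_1/d}$ and $\Omega=\epsilon_2d^{1/(2s)}$. The constant $\epsilon_2$ is so small that the pair copulas of Section 6.3 satisfy (A.2). Set
$$w=\Big\lceil\frac{(2C_1)^4}{a^2\Omega}\Big\rceil,\qquad T=\Big\lfloor\frac d{16(w+1)}\Big\rfloor\asymp d^{1/(2s)},\qquad w_*=\lfloor d/8\rfloor.$$
The last layers are singletons $r_0,\dots,r_T,r_{T+1}=d+1$, with one layer between each two consecutive singletons. The first $T$ intermediate layers have size $w$, and the last has size $w_*$. They are joined as in Section 6.3. If $2-s\le1/(2s)$, there are no other layers and $i_0=r_0$.

*The wide part.* If $2-s>1/(2s)$, we insert $T_1$ layers of size $w_1$ between $i_0$ and $r_0$. The layers from $i_0$ to $r_0$ are joined as in Section 6.4, with amplitude $a_1$. We take $G=14/\epsilon_1$ and
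$$w_1=\lceil C_2d^{s-1}\rceil,\qquad T_1=\Big\lfloor\frac d{8w_1}\Big\rfloor\asymp d^{2-s},\qquad a_1^2=\frac{\kappa_1}{dw_1},\qquad k=\Big\lceil\frac G{a_1\sqrt{w_1}}\Big\rceil.$$
Then $a_1k^s\le CC_2^{-1/2}$, so (A.2) holds if $C_2$ is large. Also $G\le ka_1\sqrt{w_1}\le2G$, and $w_1a_1\to0$ because $s<2$.

The layer sizes sum to at most $5d/16+2$, so Lemma 1 applies. The relay part contributes at most $9\kappa_1$ to (A.3), and the wide part at most $\kappa_1/4$. Take $N=\lceil\exp(\epsilon_3d^\gamma)\rceil$ with a small constant $\epsilon_3>0$. Then $\|g_\theta\|_\infty\to0$. Hence (A.3) holds, and $P$ and $P'$ have Kullback–Leibler divergence at most $10\kappa_1$ from the uniform law. By Pinsker's inequality, for every choice of signs and frequencies,
$$\mathrm{TV}(P,\text{uniform})+\mathrm{TV}(P',\text{uniform})\le2\sqrt{5\kappa_1}<0.0045. \tag{14}$$

*Separation at $r_0$.* We claim that $\mathcal B=\{\Delta_{r_0}\ge16^{-T}\}$ has probability at least $1/20$. In both cases of Section 6.2, $\Delta_{i_0}\ge N^{-s-1}/C$ with probability at least $3/4$. If $i_0=r_0$, the claim follows for small $\epsilon_3$.

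Otherwise, note that $(b_{i_0}+b_{i_0}')/2=x_{i_0}$ and $k\Delta_{i_0}\le1$. Thus $|\zeta_{i_0}|\ge N^{-s-1}/C$ with probability at least $1/2$. By Lemma 3, except with probability $T_1e^{-w_1/384}=o(1)$, every wide layer satisfies
$$\|\zeta\|_{A^+}\ge\min\{\epsilon_1\sqrt{w_1}/7,\ 2\|\zeta\|_A\}.$$
For small $\epsilon_3$, the last wide layer then has $\|\zeta\|\ge\epsilon_1\sqrt{w_1}/7$, and so $\tau\ge1$. The first part of Lemma 3 now gives $\Delta_{r_0}\ge\epsilon_1/(\pi k)\ge16^{-T}$ with conditional probability at least $1/8$. This proves the claim.

*Separation of the regression functions.* Let $\mathcal B_t$ be the event that $\mathcal B$ holds and $r_0,\dots,r_{t-1}$ are safe. Put $E_t=\mathbb E(\Delta_{r_t}^{-1/4}\mathbb 1_{\mathcal B_t})$, so that $E_0\le2^T$. Lemma 2 and the choice of $w$ give
$$E_t\le\tfrac12\Omega^{1/4}+\tfrac12E_{t-1},\qquad1\le t\le T.$$
Thus $E_T\le\Omega^{1/4}+1$. In the last stage $w_*a^2\ge\kappa_1/9$, so Lemma 2 gives $E_{T+1}\le C$.

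On $\mathcal B_{T+1}$ the sign of $b_{d+1}-b_{d+1}'$ does not depend on $x_{d+1}$. By (1), $|m-m'|=\int_0^1\Delta_{d+1}\,dx_{d+1}$ on this event. Jensen's inequality yields
$$\mathbb E\big(|m-m'|^{-1/4}\mathbb 1_{\mathcal B_{T+1}}\big)\le C. \tag{15}$$

Each $b_{r_t}$ is uniform under $P$, and each $b'_{r_t}$ is uniform under $P'$. Also $T\le\kappa_1\Omega/256$. By (14), the probability that one of $r_0,\dots,r_T$ is not safe is at most $12(T+1)/\Omega+0.0045\le0.005$. By (15) and Markov's inequality, there is a constant $\epsilon_4>0$ with
$$\mathbb Q(|m-m'|\ge\epsilon_4)\ge0.04.$$

Fix signs and frequencies for which the set $\{|m-m'|\ge\epsilon_4\}$ has Lebesgue measure at least $0.04$. By (14), the integral of $\min(p,p')$ over this set is at least $0.035$. The bound (9) is therefore at least $\epsilon_4^2/240$ for all $n\le N/2$. ■

### 6.6 Propagation of Fisher information

**Lemma 4.** *Consider two simplified vine distributions on $[0,1]^{d+1}$ with the same vine. Suppose that both satisfy Assumption A and have marginal densities with values in $[1/2,3/2]$. Suppose that corresponding marginal and pair-copula densities differ by at most $\delta$ in uniform norm. Along the linear interpolation of these densities, the Fisher information is at most $\exp(Cd^\gamma)\delta^2$. The same bound holds for the squared Hellinger distance between the two distributions.*

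*Proof.* The constraints are convex, so they hold along the interpolation. Fix a point of it. We use only the existence of $q>1$ and numbers $\mu_{ij}$ such that, with $\rho=1-1/q$,
$$\|c_{ij}-1\|_2^2\le\mu_{ij},\qquad\|\nabla c_{ij}\|_\infty^2\le C\mu_{ij}^\rho,\qquad\sum_{i<j}\mu_{ij}\le3\kappa, \tag{16}$$
together with the bounds $1/2$ and $3/2$. We prove the lemma with $\gamma=\gamma(q)$.

To verify (16), let $g=c_{ij}-1$. Taylor's formula on a square of side $r\le1$, and equivalence of norms on polynomials, give
$$\|\nabla g\|_\infty\le C\big\{\min(r^{-1}\|g\|_\infty,\ r^{-2}\|g\|_2)+r^{s-1}\big\}.$$
Optimizing over $r$ shows that (A.3) implies (16) with $\mu_{ij}=\|g\|_\infty^2$ and $q=s$. By (5), the condition $\mathcal I\le\kappa$, which is also convex, implies (16) with $\mu_{ij}=\|g\|_2^2$ and $q=(s+1)/2$. This covers Remark 2.

The score is linear in the direction of the perturbation, and there are $O(d^2)$ components. Powers of $d$ are absorbed by $\exp(Cd^\gamma)$. We may therefore assume that only one marginal or pair-copula density moves.

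*Step 1: one edge.* A dot denotes the derivative along the interpolation at a fixed point $x$. For $D=\emptyset$ or $D=N_{il}\setminus\{i\}$, define
$$W(i|D)=\mathbb E\,\dot F(X_i\mid X_D)^2,\qquad J(i|D)=\mathbb E\big\{\dot f(X_i\mid X_D)/f(X_i\mid X_D)\big\}^2.$$
Given $X_D$, regard $\dot F$ and $\dot f/f$ as functions $A(u)$ and $S(u)$ of $u=F(x_i\mid X_D)$. Then $A(u)=\int_0^uS$ and $A(0)=A(1)=0$. In particular $\|A\|_\infty\le\|S\|_2$.

Consider an edge $\{i,j\}$ with conditioning set $D$ and a density $c$ that does not move. A tilde marks the quantities for $(j|D)$, and a plus sign those for $(i|D\cup\{j\})$. By (2),
$$A_+=cA+h_v\tilde A,\qquad S_+=S+(c_uA+c_v\tilde A)/c,$$
where the subscripts $u,v$ denote partial derivatives. Given $X_D$, the arguments $(u,v)$ have density $c$. Since $\int c\,dv=1$,
$$\iint c^3A^2\le\|A\|_2^2+4\mu_{ij}\|S\|_2^2,\qquad\iint c_uSA=0.$$
Integration by parts in $v$ gives
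$$\iint h_vA\tilde A=-\iint(h-u)A\tilde S,\qquad\iint c_vS\tilde A=-\iint(c-1)S\tilde S,$$
and $\|h-u\|_2\le\|c-1\|_2\le\sqrt{\mu_{ij}}$. The remaining cross term satisfies
$$\Big|\iint(c^2-1)h_vA\tilde A\Big|\le C\mu_{ij}\|S\|_2^2+C\mu_{ij}^\rho\|\tilde A\|_2^2.$$
Expanding $\iint cA_+^2$ and $\iint cS_+^2$, and averaging over $X_D$, we obtain
$$\begin{aligned}W_+&\le W+2\sqrt{\mu_{ij}W\tilde J}+C\mu_{ij}J+C\mu_{ij}^\rho\tilde W,\\ J_+&\le J+2\sqrt{\mu_{ij}J\tilde J}+C\mu_{ij}^\rho(W+\tilde W).\end{aligned} \tag{17}$$
At a moving edge the inputs vanish, and $W_+,J_+\le2\delta^2$. For a moving margin, $W(i|\emptyset)$ and $J(i|\emptyset)$ are at most $2\delta^2$.

*Step 2: a block of trees.* Let $w=\lceil d^{1-\gamma}\rceil$. Let $W_i(\ell)$ and $J_i(\ell)$ be the maxima of $W(i|D)$ and $J(i|D)$ over $|D|\le\ell$. Define
$$\mathcal W(\ell)=\max_{|I|\le w}\Big(\sum_{i\in I}W_i(\ell)^q\Big)^{1/q},\qquad\mathcal J(\ell)=\max_{|I|\le w}\sum_{i\in I}J_i(\ell).$$
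Consider the block of trees $\ell+1,\dots,\ell'$, with $\ell'-\ell\le w$. Let its *mass* $\mu$ be the sum of the $\mu_{ij}$ over its edges. Let $\mu_i$ be the part of this sum that involves $i$, so that $\sum_i\mu_i=2\mu$. A superscript minus denotes evaluation at $\ell'-1$.

Any chain of $i$ meets at most $w$ distinct partners $j$ in the block. The Cauchy–Schwarz and Hölder inequalities give, for sums over these partners,
$$\sum_j\sqrt{\mu_{ij}J_j^-}\le\sqrt{\mu_i\mathcal J^-},\qquad\sum_j\mu_{ij}^\rho W_j^-\le\mu_i^\rho\mathcal W^-,\qquad\sum_j\mu_{ij}^\rho\le\mu_i^\rho w^{1/q}.$$
Sum (17) along the chain and maximize over the chains of $i$. Absorbing the square roots by $2\sqrt{xy}\le x/2+2y$, we find
$$\begin{aligned}W_i(\ell')&\le C\{W_i(\ell)+\mu_i\mathcal J^-+\mu_i^\rho\mathcal W^-+\delta_i^2\},\\ J_i(\ell')&\le C\{J_i(\ell)+\mu_i\mathcal J^-+\mu_i^\rho\mathcal W^-+\mu_i^\rho w^{1/q}W_i^-+\delta_i^2\}.\end{aligned}$$
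Here $\delta_i=\delta$ at the two ends of a moving edge, and $\delta_i=0$ otherwise.

Put $\nu=\max(2-q,0)/q$. For $|I|\le w$ we have
$$\Big(\sum_{I}\mu_i^{\rho q}\Big)^{1/q}\le(2\mu)^\rho w^{\nu},\qquad\sum_{I}\mu_i^\rho\le(2\mu)^\rho w^{1/q},\qquad\sum_{I}\mu_i^\rho W_i^-\le(2\mu)^\rho\mathcal W^-.$$
Hence, for a constant $C_0\ge1$,
$$\begin{aligned}\mathcal W(\ell')&\le C_0\{\mathcal W(\ell)+\mu\mathcal J^-+\mu^\rho w^{\nu}\mathcal W^-+\delta^2\},\\ \mathcal J(\ell')&\le C_0\{\mathcal J(\ell)+\mu\mathcal J^-+\mu^\rho w^{1/q}\mathcal W^-+\delta^2\}.\end{aligned} \tag{18}$$

*Step 3: iteration.* Let $\eta=\epsilon d^{-\gamma}$. Since $\gamma\ge2-q$, we have $\eta^\rho w^\nu\le2\epsilon^\rho$. Since $\gamma\ge1/(2q)$, we have $\eta^{1+\rho}w^{1/q}\le2\epsilon^{1+\rho}$. We can thus fix $\epsilon$ so that
$$4C_0\eta\le1,\qquad C_0\eta^\rho\big(w^\nu+4C_0\eta w^{1/q}\big)\le\tfrac12.$$
The function $Z=\mathcal W+4C_0\eta\mathcal J$ is finite and nondecreasing. By (18),
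$$Z(\ell')\le C_0Z(\ell)+2C_0\delta^2+\tfrac12\max(1,\mu/\eta)\,Z(\ell'-1). \tag{19}$$

Partition the trees from left to right. A tree of mass larger than $\eta$ forms its own block. Every other block is made as long as possible, subject to having at most $w$ trees and mass at most $\eta$. Each block but the last either has $w$ trees, or has mass larger than $\eta$ together with the next block. There are therefore at most $d/w+6\kappa/\eta+1\le Cd^\gamma$ blocks.

If $\mu\le\eta$, the last term of (19) is absorbed on the left. Otherwise $\ell'-1=\ell$. In both cases the block multiplies $Z+\delta^2$ by at most $Ce^{\mu/\eta}$. Since $Z(0)\le4\delta^2$ and the masses sum to at most $3\kappa$, we get $Z(d)\le\exp(Cd^\gamma)\delta^2$.

By the chain rule, the Fisher information equals
$$\sum_{j=1}^{d+1}J(j\,|\,\{1,\dots,j-1\})\le(d+1)Z(d)/\eta.$$
This proves the first assertion. The second follows because $H$ is at most half the integral of the square root of the Fisher information along the path. ■

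### 6.7 Proofs of Corollary 3.4 and Theorem 3.3

We use two classical results.

- A ball of $C^s([0,1]^2)$ has $\delta$-entropy at most $C\delta^{-2/s}$ in uniform norm; see (Kolmogorov and Tikhomirov 1959).
- Given a finite family $\mathcal N$ of distributions and $n$ observations from an arbitrary law $P$, there is an estimator $\hat Q\in\mathcal N$ such that
$$\mathbb EH^2(P,\hat Q)\le C\Big\{\min_{Q\in\mathcal N}H^2(P,Q)+\frac{1+\log|\mathcal N|}n\Big\}; \tag{20}$$
see (Birgé 2006).

Also, for two laws $P,Q$ with a response in $[0,1]$ and regression functions $m_P,m_Q$,
$$\int(m_P-m_Q)^2dP_{\boldsymbol X}\le\int H^2(P_{Y|\boldsymbol x},Q_{Y|\boldsymbol x})\,dP_{\boldsymbol X}\le4H^2(P,Q). \tag{21}$$
The second inequality follows from the triangle inequality and $H(P_{\boldsymbol X},Q_{\boldsymbol X})\le H(P,Q)$.

**Proof of Corollary 3.4.** Let $\delta=n^{-s/(2s+2)}$. Take a $\delta$-net, in uniform norm, of the collections of pair-copula densities satisfying (A.2) and (A.3), with its centres in this set. It defines a family $\mathcal N$ of copulas with $\log|\mathcal N|\le Cd^2\delta^{-2/s}$. Lemma 4 and (20) give the upper bound. The lower bound follows from (21) and Theorem 3.2(ii). ■

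**Proof of Theorem 3.3.** The risk is at most $1$, so we may assume that $K=\lceil n^{2/5}\rceil\ge4$. For a law $Q$ on the unit cube, let $\bar Q$ spread the mass of each cell of side $1/K$ uniformly over that cell. This operation does not increase Hellinger distances. Let $Q_0$ be the true copula, with density $c$.

We first compare $Q_0$ with $\bar Q_0$. Move the $j$-th marginal density from $1$ towards $1+\Phi'/2$. The score at the starting point is $\{\Phi'(u_j)+\Phi(u_j)\partial_j\log c\}/2$. Lemma 4 therefore gives
$$\int\Phi(u_j)^2(\partial_j\sqrt c)^2\le\exp(Cd^\gamma).$$
On each cell, Poincaré's inequality gives $\int(\sqrt c-\sqrt{\bar c})^2\le K^{-2}\int|\nabla\sqrt c|^2$. We use this for the cells contained in $[K^{-1/2},1-K^{-1/2}]^{d+1}$, where $\Phi(u_j)^2\ge1/(4K)$. The other cells have total mass at most $4(d+1)K^{-1/2}$. Hence
$$H^2(Q_0,\bar Q_0)\le\exp(Cd^\gamma)K^{-1/2}. \tag{22}$$

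Use the first half of the sample to cut each axis at its empirical quantiles of orders $l/K$, $1\le l<K$. Write the true probabilities of the resulting intervals as $(1+e_{jl})/K$, and put $e=\max|e_{jl}|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee^2\le CdK^2/n$. If $e>1/2$, the loss is at most $1\le4e^2$. We therefore condition on the first half and assume $e\le1/2$.

Transform each $F_j(X_j)$ by the increasing piecewise linear map that sends the $l$-th interval to $[(l-1)/K,l/K]$. The transformed vector has a law $Q_1$ with copula $Q_0$ and marginal densities $1+e_{jl}$. By Lemma 4,
$$H^2(Q_1,Q_0)\le\exp(Cd^\gamma)e^2.$$
The transformation is unknown, but the cell of each transformed observation is known. Apply (20) to the cells of the second half, with the family $\{\bar Q:Q\in\mathcal N\}$, and call the result $\hat Q$. Since $H(Q_1,\bar Q_1)\le2H(Q_1,Q_0)+H(Q_0,\bar Q_0)$, inequality (22) yields
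$$\mathbb EH^2(Q_1,\hat Q)\le\exp(Cd^\gamma)\{e^2+K^{-1/2}+n^{-s/(s+1)}\}.$$

Let $\bar Y\in[0,1]$ be the left endpoint of the interval containing $Y$. These intervals have total length at most $1$, and each has probability at most $2/K$. Hence $\mathbb E(Y-\bar Y)^2\le2/K$.

Define $\hat m$ as the regression function of $\bar Y$ under $\hat Q$. It depends only on the cell of $\boldsymbol x$, so it can be computed from the data. The transformed covariates determine $\boldsymbol X$ almost surely. Applying (21) to $\bar Y$, and averaging over the first half, we obtain
$$\mathbb E\int(\hat m-m)^2dP_{\boldsymbol X}\le\exp(Cd^\gamma)\Big\{\frac{K^2}n+K^{-1/2}+n^{-s/(s+1)}\Big\}\le\exp(Cd^\gamma)\,n^{-1/5}.$$
The statement on the sample size follows from this bound and Theorem 3.2. ■
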